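# Learning Functions of $k$ Halfspaces with a Nearly Linear Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every Boolean function of $k$ halfspaces, with arbitrary weights, can be learned to error $\epsilon$ from uniformly random examples on the $n$-dimensional hypercube in time $n^{\tilde O(k+\log(1/\epsilon))}$. This improves the $n^{O(k^2/\epsilon^2)}$ bound of Klivans, O'Donnell and Servedio in both parameters. The exponent is within a $\mathrm{polylog}(n)$ factor of optimal among all algorithms that learn from random examples. For $\epsilon\ge 2^{-k}$ and $k\le n^{0.99}$ it is within a $\mathrm{polylog}(k)$ factor of optimal among statistical query algorithms. Our main tool is a structural theorem: some cell of an arrangement of $k$ hyperplanes can be isolated using only short sums of frequencies at which the input distribution has a large Fourier transform. During boosting, such frequencies can be found without consulting the labels.

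## 1 Introduction

A *halfspace* is a Boolean function of the form $\mathrm{sgn}(w\cdot x-\theta)$. One halfspace can be learned by linear programming. When the label is a function $g(h_1,\dots,h_k)$ of several halfspaces, an example no longer gives a linear constraint on any one of them, and much less is known. The uniform distribution on $\{+1,-1\}^n$ is a basic test case.

The truth table of $g$ has $2^k$ entries, so the running time must be at least exponential in $k$. We prove that an exponent nearly linear in $k$ suffices, even when the error is exponentially small in $k$.

### 1.1 Previous Work

Klivans, O'Donnell and Servedio [13] obtained time $n^{O(k^2/\epsilon^2)}$ by showing that a function of $k$ halfspaces is close to a polynomial of degree $O(k^2/\epsilon^2)$. This gives nothing once $k/\epsilon\ge\sqrt n$. The quadratic dependence on $k$ is inherent in that method, since $k$ parallel halfspaces can reproduce a parity of $\Omega(k^2)$ variables on 99% of inputs. For the special case of intersections, Kane [12] obtained $n^{O(\log k/\epsilon^2)}$. Gopalan, Klivans and Meka [11] learn arbitrary functions of $k$ halfspaces in time $(nk/\epsilon)^{O(k)}$, but they need membership queries.

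Two recent algorithms work under every distribution. Alman, Patel and Servedio [1] achieve time $\mathrm{poly}(2^{\sqrt n(\log n)^{O(k)}},1/\epsilon)$. They point out that, for $\epsilon=1/n$, no $2^{o(n)}$ bound was previously known even for two halfspaces under the uniform distribution. Esfandiari and Hajiaghayi [8] learn functions of $n^{1-c}$ halfspaces, even agnostically, in time $2^{O(n/\log\log n)}$. For log-concave distributions, a family that excludes the discrete cube, Diakonikolas, Kane and Ma [6] achieve time $\mathrm{poly}(n)2^{\mathrm{polylog}(1/\epsilon)}$ for each fixed $k$.

A statistical query algorithm with a nearly linear exponent can exist only if parity on $m$ variables requires nearly $m$ halfspaces. That lower bound is itself recent: it follows from the hypercube slicing theorem of Xie [16]. Our proof does not use it.

### 1.2 Our Results

Let $\mathcal C_{n,k}$ be the class of functions $g(h_1,\dots,h_k)$, where $g$ is any Boolean function and the $h_i$ are any halfspaces on $\{+1,-1\}^n$.

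**Theorem 1** *Let $n\ge2$, $k\ge1$ and $0<\epsilon<1/2$, and put $\Lambda=\log(k+\log(1/\epsilon))$. The class $\mathcal C_{n,k}$ can be learned to error $\epsilon$ from uniformly random examples in time*
$$n^{O(k\Lambda^{11}+\Lambda^4\log(1/\epsilon))}=n^{\tilde O(k+\log(1/\epsilon))}.$$
*The algorithm uses the labels only through statistical queries.*

Thus functions of $\mathrm{polylog}(n)$ halfspaces are learnable to error $1/\mathrm{poly}(n)$ in quasipolynomial time. For every fixed $0<c<1$, functions of $n^c$ halfspaces are learnable to error $2^{-n^c}$ in time $2^{\tilde O(n^c)}$. The time remains $2^{o(n)}$ up to $k=n/\mathrm{polylog}(n)$. Unlike [1, 8], the theorem is specific to the uniform distribution, and it does not give polynomial dependence on $1/\epsilon$.

Standard lower bounds show that the exponent is nearly optimal:

**Fact 2** *Let $k\le n$ and $2^{-n}\le\epsilon\le1/4$. Learning $\mathcal C_{n,k}$ under the uniform distribution with success probability $9/10$ requires $\Omega(2^k+1/\epsilon)$ examples. A statistical query algorithm requires either $(n/k)^{\Omega(k)}$ queries or tolerance $(n/k)^{-\Omega(k)}$.*

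### 1.3 Our Approach

We use the exponentials $e^{\mathrm i\alpha\cdot x}$, with real frequencies $\alpha\in\mathbb R^n$, as weak hypotheses. Esfandiari and Hajiaghayi [8] showed that functions of halfspaces have small expansions in these exponentials, although their algorithms never compute a frequency. The difficulty is to locate a useful frequency from random examples.

Our learner keeps a real-valued hypothesis $H$ and weights each point by its uncertainty $H(1-H)$. We prove that a useful frequency can be written as a short sum of frequencies at which this weight has a large Fourier transform. The learner can evaluate its own weight function anywhere, so it can search for these frequencies as though it had membership queries. The search proceeds one coordinate at a time, following Goldreich and Levin [10] and Kushilevitz and Mansour [14]. It maintains an approximate cover, as in the product state algorithm of Bakshi et al. [2]. The boosting step is Feldman's [9].

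To prove that such a sum exists, we reweight the distribution until it is concentrated on one cell. Signs are detected with Newman's rational approximation [15], as in [3, 13]. As observed in [1], fixing one halfspace may undo those fixed earlier. We arrange that a round which begins with $b$ unsettled halfspaces settles at least $b/4$ and undoes fewer than $b/8$, so $O(\log k)$ rounds suffice. A lemma in the spirit of Bogolyubov's theorem on sumsets [5] then shows that each round adds only a few summands to the frequencies in use.

## 2 Preliminaries

### 2.1 Definitions and Learning Model

The target is $f=g(\mathrm{sgn}\,\ell_1,\dots,\mathrm{sgn}\,\ell_k)$, with values in $\{0,1\}$, where $\ell_i(x)=w^i\cdot x-\theta_i$. After perturbing the thresholds, no $\ell_i$ vanishes on the cube. Write $\ell=(\ell_1,\dots,\ell_k)$.

The learner receives independent examples $(x,f(x))$ with $x$ uniform, and must output $h$ with $\Pr[h\ne f]\le\epsilon$. We prove success probability $9/10$, which repetition and validation amplify in the usual way. A *statistical query* asks for the expectation of a bounded function of $(x,f(x))$ to within a given tolerance.

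Logarithms are base 2. The *scale* of a real number $z\ne0$ is $\lfloor\log|z|\rfloor$. We write $K^{+M}$ for the set of sums of $M$ elements of $K$.

### 2.2 Real Frequencies on the Cube

Let $\langle\xi,\psi\rangle=\mathbf E[\xi\bar\psi]$ under the uniform distribution, and let $\chi_S(x)=\prod_{j\in S}x_j$. For $\alpha\in\mathbb R^n$ define
$$e_\alpha(x)=e^{\mathrm i\alpha\cdot x}=\prod_j(\cos\alpha_j+\mathrm ix_j\sin\alpha_j),\qquad \Delta(\alpha)=\sum_j\sin^2\alpha_j .$$
The function $\sqrt\Delta$ is subadditive. Each $\chi_S$ is a constant multiple of some $e_\alpha$.

It will suffice to know a frequency roughly:

**Proposition 3** *Let $0<\tau<1$, and let $d\ge2\Delta(\alpha-\alpha')+2\log(1/\tau)$ be an integer. If $\|\xi\|_2\le1$, then*
$$|\langle\xi,e_\alpha\rangle|\le\tau+(n+1)^d\max_{|S|\le d}|\langle\xi,e_{\alpha'}\chi_S\rangle|.$$

**Proof:** The squared moduli of the Fourier coefficients of $e_{\alpha-\alpha'}$ give the law of a random set $S$ that contains each $j$ independently with probability $\sin^2(\alpha_j-\alpha'_j)$. Since $\mathbf E\,2^{|S|}\le e^{\Delta(\alpha-\alpha')}$, we have $\Pr[|S|>d]\le\tau^2$. Truncate $e_{\alpha-\alpha'}$ at degree $d$ and multiply by $e_{\alpha'}$. The result is within $\tau$ of $e_\alpha$ in $L_2$. It has at most $(n+1)^d$ terms, each with coefficient of modulus at most 1. ∎

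### 2.3 Band-Limited Functions

A *box* is a set $\Omega=\prod_i[-c_i,c_i]\subset\mathbb R^k$ with $c_i\ge0$. Let $A(\Omega)$ consist of the functions
$$P(z)=\int_\Omega e^{\mathrm i\lambda\cdot z}\,d\mu(\lambda),$$
where $\mu$ is a complex measure, and let $\|P\|_A$ be the total variation of $\mu$. Then $|P|\le\|P\|_A$ everywhere. When functions are multiplied, their boxes add and the norm is submultiplicative.

For a distribution $D$ on $\mathbb R^k$, put $\widehat D(\lambda)=\mathbf E_D[e^{\mathrm i\lambda\cdot z}]$.

## 3 Learning Functions of Halfspaces under the Uniform Distribution

### 3.1 Isolating a Cell

Our main technical result is the following.

**Theorem 4** *There is a constant $L_0$ with the following property. Let $L\ge L_0$ and $k\le2^L$ be positive integers, and put $t=10kL^7$ and $M=120L^2$. Let $D$ be a finitely supported distribution on $(\mathbb R\setminus\{0\})^k$. Suppose there are sets $E_1,\dots,E_k$, of at most $2^L$ integers each, such that with probability at least $1-2^{-t}$ every $z_i$ has its scale in $E_i$.*

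*Then there are $\sigma\in\{+1,-1\}^k$, a box $\Omega$, and a real function $P\in A(\Omega)$ with $\|P\|_A\le1$, such that:*

* *(a) $P(z)\le0$ for every $z\in(\mathbb R\setminus\{0\})^k$ whose sign pattern is not $\sigma$;*
* *(b) $\mathbf E_D[P]\ge2^{-t}$;*
* *(c) $\Omega\subseteq K^{+M}$, where $K=\{\lambda:|\widehat D(\lambda)|\ge2^{-t}\}$.*

The next lemma supplies the hypothesis on scales, with no dependence on $n$ or on the weights.

**Lemma 5** *Let $\ell_0$ be an affine form that does not vanish on the cube, and let $0<\delta\le1/4$. There is a set of $O(\log^3(1/\delta))$ integers that contains the scale of $\ell_0(x)$ with probability at least $1-2\delta$.*

To use (c) we must find large frequencies of a function that we can evaluate.

**Theorem 6** *Given $0<\eta,\delta<1/2$ and query access to $\phi:\{+1,-1\}^n\to[0,1]$, one can compute a list $\Theta\subset\mathbb R^n$ of size $O(\eta^{-3}\log(n/\delta))$ in time $n^{O(\log(1/\eta))}\mathrm{polylog}(1/\delta)$, with the following guarantee. For each fixed $\alpha$ with $|\langle\phi,e_\alpha\rangle|\ge\eta$, with probability at least $1-\delta$ some $\alpha'\in\Theta$ has $\Delta(\alpha-\alpha')\le32\ln(16/\eta)$.*

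We prove Theorem 4 in Section 4, Theorem 6 in Section 5, and Lemma 5 in Appendix A. First we derive the learning result.

### 3.2 From an Isolated Cell to a Learning Algorithm

**Proof of Theorem 1:** Choose an integer $L\ge L_0$ with $L=O(\Lambda)$ and
$$2^L\ge C\bigl(10kL^7+\log(4k/\epsilon)\bigr)^3,$$
where $C\ge1$ is the constant in Lemma 5. Take $t$ and $M$ from Theorem 4, and set
$$\eta=2^{-t}\epsilon/8,\qquad d=\lceil64M^2\ln(16/\eta)+2\log(2/\eta)\rceil,\qquad\gamma=\frac{\eta}{4(n+1)^d}.$$

The algorithm maintains $H:\{+1,-1\}^n\to[0,1]$, initially the constant $1/2$, and repeats the following steps at most $\gamma^{-2}+1$ times.

1. Let $h=\mathbf 1[H\ge1/2]$. Estimate $\Pr[h\ne f]$ to within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, output $h$.
2. Apply Theorem 6 to $\phi=H(1-H)$, with parameters $\eta$ and $\delta=\gamma^2/(100M)$, to obtain $\Theta$.
3. Form a set of *candidates*. It consists of $1-2h$ and all functions $\pm\omega\,\mathrm{Re}(e_{\alpha'}\chi_S)$ and $\pm\omega\,\mathrm{Im}(e_{\alpha'}\chi_S)$ with $\omega\in\{H,1-H\}$, $\alpha'\in\Theta^{+M}$ and $|S|\le d$.
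4. Estimate $\mathbf E[(f-H)\psi]$ to within $\gamma/4$ for every candidate $\psi$, and select the one with the largest estimate. Replace $H$ by $H+\gamma\psi/2$, clipped to $[0,1]$.

Take enough examples that, with probability at least $0.95$, all estimates in the run are accurate. We claim that whenever $\Pr[h\ne f]>\epsilon/2$, some candidate has $\mathbf E[(f-H)\psi]\ge\gamma$, except with probability $M\delta$ over Step 2.

**Case 1: $\mathbf E\phi<\epsilon/8$.** Since $\min(H,1-H)\le2\phi$,
$$\mathbf E[(f-H)(1-2h)]=\Pr[h\ne f]-\mathbf E\min(H,1-H)\ge\epsilon/4\ge\gamma .$$

**Case 2: $\mathbf E\phi\ge\epsilon/8$.** Let $D$ be the law of $\ell(x)$ when $x$ has density $\phi/\mathbf E\phi$. This density is at most $2/\epsilon$. Applying Lemma 5 to each $\ell_i$ with parameter $\epsilon2^{-t}/(4k)$ shows that $D$ satisfies the hypothesis of Theorem 4. Let $\sigma,\Omega,P$ be as in its conclusion.

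If $g(\sigma)=0$, then $f\cdot P(\ell)\le0$ everywhere by (a), and so
$$(H-f)(1-H)P(\ell)\ge\phi P(\ell).$$
If $g(\sigma)=1$, then $(1-f)P(\ell)\le0$ everywhere, and so $(f-H)HP(\ell)\ge\phi P(\ell)$. In either case (b) gives an $\omega\in\{H,1-H\}$ with
$$|\mathbf E[(f-H)\,\omega\,P(\ell)]|\ge2^{-t}\,\mathbf E\phi\ge\eta .$$

Write $\alpha(\lambda)=\sum_i\lambda_iw^i$, so that $e^{\mathrm i\lambda\cdot\ell(x)}$ equals $e_{\alpha(\lambda)}(x)$ times a constant of modulus 1. Since $\|P\|_A\le1$, some $\lambda\in\Omega$ satisfies
$$|\langle(f-H)\omega,\,e_{\alpha(\lambda)}\rangle|\ge\eta .$$
By (c), $\lambda=\lambda^1+\dots+\lambda^M$ with $|\langle\phi,e_{\alpha(\lambda^j)}\rangle|\ge\eta$ for every $j$. These frequencies do not depend on the randomness of Step 2. Except with probability $M\delta$, each has an approximation in $\Theta$. The sum $\alpha'$ of these approximations satisfies
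$$\Delta(\alpha(\lambda)-\alpha')\le32M^2\ln(16/\eta).$$
Proposition 3 with $\tau=\eta/2$ now gives a set $S$ of size at most $d$ with $|\langle(f-H)\omega,e_{\alpha'}\chi_S\rangle|\ge2\gamma$. Taking the real or imaginary part proves the claim.

The selected candidate therefore has $\mathbf E[(f-H)\psi]\ge\gamma/2$ and $|\psi|\le1$. The update lowers $\mathbf E(f-H)^2$ by at least $\gamma^2/4$, because clipping cannot increase this quantity. It starts at $1/4$, so there are at most $\gamma^{-2}$ updates before the algorithm outputs a hypothesis of error at most $\epsilon$. The total failure probability is below $1/10$.

There are $n^{O(d)}$ iterations and $n^{O(d)}$ candidates in each. A value $H(x)$ is computed by replaying the updates in order. The total time is thus $n^{O(d)}$, where $d=O(kL^{11}+L^4\log(1/\epsilon))$. Labels enter only in the estimates of Steps 1 and 4, which are statistical queries. ∎

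## 4 A Proof of Theorem 4

Throughout this section $L$ is sufficiently large and $k\le2^L$. Put $\kappa=20L$. Conclusion (c) will come from the following lemma, proved in Section 4.5. Its hypothesis concerns one coordinate at a time; the $k$ events need never occur together.

**Lemma 7** *Let $\nu$ be a distribution on $\mathbb R^k$. Suppose that $\lambda\in\mathbb R^k$ satisfies $\Pr_\nu[|\lambda_iz_i|\le1/(24k)]\ge2/3$ for each $i$. Then $\lambda=\lambda^1+\dots+\lambda^\kappa$, where $|\widehat\nu(\lambda^j)|\ge2^{-kL^3}$ for every $j$.*

### 4.1 A Gadget for One Coordinate

Set
$$m=6L,\quad s=L^4,\quad J=60L^4,\quad T=L^7,\quad\Gamma=4^L,\quad\beta=2^{16T},\quad\rho=2^{-17T}.$$
For $1\le r\le m+1$ define
$$q_r(u)=u^{2s}+\rho^r(1+u^{4s}),\qquad\pi_r(u)=u^{2s}/q_r(u).$$
We regard $\pi_r(u)$ as the probability that $u$ passes *test $r$*. The test checks that $|u|$ is neither very small nor very large, and it becomes more lenient as $r$ grows.

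To detect signs, define
$$p(u)=\prod_{j=-J}^J\left(\frac{u+2^j}{1+2^j}\right)^L,\qquad v_\pm(u)=\frac{p(\pm u)^2}{p(u)^2+p(-u)^2}.$$
Note that $v_++v_-=1$. Finally, let $N=4sm+4(2J+1)L\le600L^5$ and
$$G(u)=\left(\frac{\sin(u/\Gamma)}{u/\Gamma}\right)^N\bigl(p(u)^2+p(-u)^2\bigr)^2\prod_{r=1}^mq_r(u).$$
This function is nonnegative, and its polynomial part has degree $N$.

**Lemma 8**

* *(i) Multiply $G$ by at most one of $\pi_r$ and $1-\pi_r$ for each $r\le m$, and by at most two factors $v_\pm$. The result lies in $A([-N/\Gamma,N/\Gamma])$ and has norm at most $2^T$. Also $G\cdot(1-\pi_r)\le\rho2^T$ for $r\le m$.*
* *(ii) $G(u)\ge1/2$ for $1\le|u|\le2$.*
* *(iii) $\pi_r\cdot(1-\pi_{r+1})\le\rho$ for $r\le m$.*
* *(iv) If $|u|\notin[2^{-J},2^J]$, then $\pi_r(u)\le1/2$ for every $r\le m+1$. If $|u|\in[2^{-J},2^J]$, then $v_+(u)v_-(u)\le9^{-L}$. For every $u\ne0$ we have $v_{\mathrm{sgn}\,u}(u)\ge1/2$.*

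**Proof:** Let $c(u)=\sin(u/\Gamma)/(u/\Gamma)$. Both $c(u)$ and $\sin(u/\Gamma)$ have norm 1 in $A([-1/\Gamma,1/\Gamma])$. Hence, for $j\le N$,
$$c(u)^Nu^j=\Gamma^j\sin^j(u/\Gamma)\,c(u)^{N-j}$$
has norm at most $\Gamma^N$ in $A([-N/\Gamma,N/\Gamma])$.

In (i) all denominators cancel, leaving $c^N$ times a polynomial of degree at most $N$. The coefficients of $p$ are nonnegative and sum to 1, so the absolute values of the coefficients of that polynomial sum to at most $4\cdot3^m$. The norm is thus at most $4\cdot3^m\Gamma^N\le2^T$. A factor $1-\pi_r$ replaces one 3 in this estimate by $2\rho^r$, which gives the last assertion of (i).

For (ii), each polynomial factor is at least 1, and $c(u)^N\ge1-Nu^2/(6\Gamma^2)\ge1/2$.

For $u\ne0$ put $y=u^{2s}+u^{-2s}$, so that $\pi_r=1/(1+\rho^ry)$. Then $\pi_r\le1/(\rho^ry)$ and $1-\pi_{r+1}\le\rho^{r+1}y$, which gives (iii). If $|u|\notin[2^{-J},2^J]$, then $y\ge2^{2sJ}\ge\rho^{-(m+1)}$, which gives the first part of (iv). Both are trivial at $u=0$.

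For $u>0$ we have
$$\frac{|p(-u)|}{p(u)}=\prod_j\left|\frac{2^j-u}{2^j+u}\right|^L\le1.$$
If $u\in[2^{-J},2^J]$, then some $2^j$ is within a factor 2 of $u$, and the product is at most $3^{-L}$. The case $u<0$ is symmetric. ∎

### 4.2 Settling All the Coordinates

We construct a weight $W:\mathbb R^k\to[0,\infty)$ in rounds $r=1,2,\dots$, starting from $W=1$. The weight is always a product of *gadgets*. A gadget is a function $G(z_i/a)$ multiplied, for each completed round $r$, by at most one of $\pi_r(z_i/a)$ and $1-\pi_r(z_i/a)$.

We also maintain a set $I\subseteq[k]$ of *settled* coordinates, initially empty. Each $i\in I$ has a designated gadget, with parameter $a_i>0$, and we write $u_i=z_i/a_i$. Let $\nu$ be the distribution proportional to $W\cdot D$.

The invariant at the start of round $r$ is
$$\mathbf E_\nu\prod_{i\in I}\bigl(\pi_r(u_i)+\beta(1-\pi_r(u_i))\bigr)\le11.\tag{1}$$
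The left side equals $\mathbf E\beta^X$, where $X$ is the number of settled coordinates that fail test $r$ when the tests are run independently given $z$. The invariant holds initially. We stop when $I=[k]$.

We will show that a round which starts with $b\ge1$ unsettled coordinates can be carried out so that:

* it preserves (1);
* it leaves fewer than $7b/8$ unsettled coordinates;
* it adds at most $b$ gadgets;
* it multiplies $\mathbf E_DW$ by at least $2^{-2Lb-k-2}$.

Since $(7/8)^6<1/2$, there are then at most $m$ rounds, and the values of $b$ sum to at most $8k$. By induction we may therefore assume, at the start of every round and at termination, that
$$\|W\|_A\le2^{8kT},\qquad\mathbf E_DW\ge2^{-34kL},\qquad\|W\|_A/\mathbf E_DW\le2^{9kT}.\tag{2}$$

**Adding gadgets.** Let $B=[k]\setminus I$ and $b=|B|$. For $i\in B$, let $\tau_i$ be the least number with $\Pr_\nu[|z_i|\le\tau_i]\ge2/3$. Then $\Pr_\nu[|z_i|\ge\tau_i]\ge1/3$. The set $\{i\in B:|z_i|\ge\tau_i\}$ has expected size at least $b/3$, so it has size at least $b/4$ with probability at least $1/9$.

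By (2), the $\nu$-probability that some $z_i$ has its scale outside $E_i$ is at most $2^{9kT-t}\le1/18$. Outside this event, there are at most $(2^L+1)^b$ possibilities for the above set together with the scales of its coordinates. Hence there are $B'\subseteq B$ with $|B'|\ge b/4$, and powers of two $a_i>\tau_i/2$ for $i\in B'$, such that
$$\Pr_\nu[a_i\le|z_i|<2a_i\text{ for all }i\in B']\ge\tfrac1{18}(2^L+1)^{-b}.$$
For later use, note that
$$\Pr_\nu[|z_i|\le2a_i]\ge2/3\quad\text{for each }i\in B'.\tag{3}$$
Put $u_i=z_i/a_i$ for $i\in B'$, and let $Z=\prod_{i\in B'}G(u_i)$. By Lemma 8(ii), $\mathbf E_\nu Z\ge2^{-2Lb}$.

**Testing.** Let $I'=I\cup B'$. Draw $z$ from the distribution proportional to $Z\cdot\nu$. Run tests $r$ and $r+1$ on every $u_i$ with $i\in I'$, all independently given $z$. Let $O\subseteq I'$ be the set of coordinates that fail test $r$. Let $X'$ be the number that pass test $r$ but fail test $r+1$. We bound the probabilities of three bad outcomes for $O$.

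First, $O$ is unlikely to be large. Lemma 8(i) gives $G\cdot(\pi_r+\beta(1-\pi_r))\le2^{T+1}$. Using this for the coordinates in $B'$ and (1) for those in $I$, we get
$$\mathbf E\beta^{|O|}\le11\cdot2^{(T+1)b}/\mathbf E_\nu Z\le11\cdot2^{(T+1+2L)b}\le\tfrac14\beta^{b/8}.$$
Thus $\Pr[|O|\ge b/8]\le1/4$.

Second, Lemma 8(iii) gives $\mathbf E\beta^{X'}\le(1+\beta\rho)^k\le e$. By Markov's inequality, $\mathbf E[\beta^{X'}\mid O]$ exceeds 11 with probability less than $1/4$.

Third, the values of $O$ that have probability below $2^{-k-2}$ have total probability at most $1/4$.

We can therefore fix a value of $O$ that has probability at least $2^{-k-2}$ and satisfies $|O|<b/8$ and $\mathbf E[\beta^{X'}\mid O]\le11$. Replace $I$ by $I'\setminus O$, and replace $W$ by
$$W\cdot Z\cdot\prod_{i\in O}(1-\pi_r(u_i))\prod_{i\in I'\setminus O}\pi_r(u_i).$$
The new gadgets are designated for the coordinates in $B'\setminus O$. Gadgets of coordinates in $O$ remain in $W$ but are not designated.

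The new $\nu$ is exactly the law of $z$ conditioned on this value of $O$, so (1) holds for round $r+1$. Fewer than $b-b/4+b/8=7b/8$ coordinates are unsettled. The quantity $\mathbf E_DW$ has been multiplied by $\mathbf E_\nu Z\cdot\Pr[O]\ge2^{-2Lb-k-2}$. This establishes all four properties of a round.

### 4.3 Selecting the Cell

At termination $I=[k]$, and (1) holds for some $r\le m+1$. If some $|u_i|$ lies outside $[2^{-J},2^J]$, then the product in (1) is at least $\beta/2$ by Lemma 8(iv). This event therefore has $\nu$-probability at most $22/\beta$. Since $4v_+v_-\le1$ everywhere,
$$\mathbf E_\nu\Bigl[4\sum_iv_+(u_i)v_-(u_i)\Bigr]\le4k\,9^{-L}+22k/\beta\le1/2.\tag{4}$$

For $\sigma\in\{+1,-1\}^k$ define
$$P_\sigma=W\cdot\prod_iv_{\sigma_i}(u_i)\cdot\Bigl(1-2\sum_iv_{-\sigma_i}(u_i)\Bigr).$$
If $\mathrm{sgn}\,z_i\ne\sigma_i$ for some $i$, then $v_{-\sigma_i}(u_i)\ge1/2$, and so $P_\sigma(z)\le0$. Moreover,
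$$\sum_\sigma P_\sigma=W\cdot\Bigl(1-4\sum_iv_+(u_i)v_-(u_i)\Bigr).$$
By (4), some $\sigma$ has $\mathbf E_DP_\sigma\ge2^{-k-1}\mathbf E_DW$.

Let $\Xi_r$ be the box with half-side $N/(\Gamma a_i)$ in each coordinate $i$ that received a gadget in round $r$, and half-side 0 in the others. Put $\Omega_0=\{0\}$ and $\Omega_r=\Omega_{r-1}+\Xi_r$, and let $\Omega$ be the last of these boxes. After round $r$ we have $W\in A(\Omega_r)$.

In each of the $k+1$ terms of $P_\sigma$, a designated gadget is multiplied by at most two factors $v_\pm$. Lemma 8(i) therefore gives $P_\sigma\in A(\Omega)$ with norm at most $(2k+1)2^{8kT}$. Let $P$ be $P_\sigma$ divided by this number. Then (a) holds, and so does (b), since
$$\mathbf E_DP\ge2^{-k-1-34kL-8kT}/(2k+1)\ge2^{-t}.$$

### 4.4 Locating the Frequencies

It remains to prove (c). Fix a round $r$, and let $W$ and $\nu$ be as at its start. Let $1\le c\le M+1$ and $\lambda\in c\,\Xi_r$. Since $2(M+1)N/\Gamma\le1/(24k)$, inequality (3) shows that Lemma 7 applies to $\lambda$. Thus $\lambda$ is a sum of $\kappa$ vectors $\lambda^j$ with $|\widehat\nu(\lambda^j)|\ge2^{-kL^3}$.

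If $\mu$ is the measure that represents $W$, then
$$\widehat\nu(\lambda^j)=\frac1{\mathbf E_DW}\int_{\Omega_{r-1}}\widehat D(\lambda^j+\xi)\,d\mu(\xi).$$
By (2), some $\xi\in\Omega_{r-1}$ has $|\widehat D(\lambda^j+\xi)|\ge2^{-kL^3-9kT}\ge2^{-t}$. Hence $\lambda^j\in K+\Omega_{r-1}$. Boxes are convex and symmetric, so
$$c\,\Omega_r=c\,\Omega_{r-1}+c\,\Xi_r\subseteq(c+\kappa)\,\Omega_{r-1}+K^{+\kappa}.$$
Apply this inclusion from the last round back to the first, beginning with $c=1$. There are at most $m$ rounds, $m\kappa=M$, and $0\in K$. We conclude that $\Omega\subseteq K^{+M}$, and Theorem 4 is proved. ∎

### 4.5 Proof of Lemma 7

Let $\delta=1/(24k)$. For $y\in(\mathbb R/2\pi\mathbb Z)^\kappa$, let $j(y)$ be the first index $j$ such that more than half the entries of $y$ lie within $4\delta$ of $y_j$. Put $j(y)=1$ if there is no such index. Let $\Phi_0(y)=e^{\mathrm iy_{j(y)}}$, and let $\Phi(y)$ be the average of $\Phi_0$ over $y+[-\delta,\delta]^\kappa$. Then $\Phi$ is continuous and $|\Phi|\le1$. It has three further properties.

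* The averaging kernel has $L_2$ norm $(\pi/\delta)^{\kappa/2}$. By Cauchy–Schwarz and Parseval, $\sum_{c\in\mathbb Z^\kappa}|\widehat\Phi(c)|\le(24\pi k)^{\kappa/2}$.
* Adding $a$ to every entry of $y$ multiplies $\Phi$ by $e^{\mathrm ia}$. Hence $\widehat\Phi(c)=0$ unless $\sum_jc_j=1$.
* If more than half the entries of $y$ are within $\delta$ of 0, then $|\Phi(y)-1|\le6\delta$. Indeed, after perturbation a majority lies within $2\delta$ of 0, so a qualifying index exists. Two majorities intersect, so every qualifying entry is within $6\delta$ of 0.

Draw $z^1,\dots,z^\kappa$ independently from $\nu$, and let
$$F=\prod_{i=1}^k\Phi(\lambda_iz^1_i,\dots,\lambda_iz^\kappa_i).$$
By Hoeffding's inequality, the third property applies to all $k$ factors except with probability $ke^{-\kappa/18}\le1/8$. When it does, $|F-1|\le6k\delta=1/4$. Therefore $|\mathbf EF|\ge1/2$.

Expanding each factor in its Fourier series gives
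$$\mathbf EF=\sum_{c_1,\dots,c_k\in\mathbb Z^\kappa}\ \prod_{i=1}^k\widehat\Phi(c_i)\ \prod_{j=1}^\kappa\widehat\nu(c_{1j}\lambda_1,\dots,c_{kj}\lambda_k).$$
By the first property, some choice of $c_1,\dots,c_k$ with all $\widehat\Phi(c_i)\ne0$ makes the last product at least $\frac12(24\pi k)^{-\kappa k/2}\ge2^{-kL^3}$ in modulus. Since $|\widehat\nu|\le1$, each of its factors is at least this large. By the second property, the vectors $\lambda^j=(c_{1j}\lambda_1,\dots,c_{kj}\lambda_k)$ sum to $\lambda$. ∎

## 5 Finding Large Frequencies with Queries

### 5.1 Explicitly Given Functions

**Lemma 9** *There is a randomized polynomial time algorithm which, given a nonzero function $\psi$ on $\{+1,-1\}^c$ as an explicit linear combination of exponentials, outputs a vector $\alpha'$ with the following guarantee. For every fixed $\alpha$ and $\eta>0$ with $|\langle\psi,e_\alpha\rangle|\ge\eta\|\psi\|_2$, we have $\Delta(\alpha-\alpha')\le32\ln(2/\eta)$ with probability at least $\eta^2/4$.*

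**Proof:** Let $Y=\{0,\pi/4,\pi/2,3\pi/4\}$. On one bit, $\langle e_a,e_b\rangle=\cos(a-b)$. Hence $\{e_y:y\in Y^c\}$ is a union of $2^c$ orthonormal bases, and
$$R(y)=2^{-c}|\langle\psi,e_y\rangle|^2/\|\psi\|_2^2,\qquad Q(y)=2^{-c}|\langle e_\alpha,e_y\rangle|^2$$
are probability distributions on $Y^c$. The second is the product of the distributions $Q_j(a)=\frac12\cos^2(\alpha_j-a)$. Parseval's identity, averaged over the bases, gives $\sum_y\sqrt{R(y)Q(y)}\ge\eta$.

The marginal $R(y_1,\dots,y_j)$ equals
$$2^{-j}\,\mathbf E_{x_{>j}}\bigl|\mathbf E_{x_{\le j}}[\psi\,\overline{e_{(y_1,\dots,y_j)}}]\bigr|^2/\|\psi\|_2^2.$$
It can be computed in polynomial time because each exponential is a product over coordinates. The algorithm samples $y\sim R$ one coordinate at a time. Let $R_j$ be the conditional law of $y_j$ given the sampled prefix, and put $\zeta_j=2\sum_{a\in Y}R_j(a)e^{2\mathrm ia}$. The algorithm chooses $\alpha'_j$ so that $e^{2\mathrm i\alpha'_j}$ is a point of the unit circle nearest to $\zeta_j$.

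Let $b_j=\sum_a\sqrt{R_j(a)Q_j(a)}$, which depends on $y_1,\dots,y_{j-1}$. By Cauchy–Schwarz, $\|R_j-Q_j\|_1^2\le8(1-b_j)$. Since $2\sum_aQ_j(a)e^{2\mathrm ia}=e^{2\mathrm i\alpha_j}$,
$$2|\sin(\alpha_j-\alpha'_j)|=|e^{2\mathrm i\alpha_j}-e^{2\mathrm i\alpha'_j}|\le2|\zeta_j-e^{2\mathrm i\alpha_j}|\le4\|R_j-Q_j\|_1.$$
Thus $\Delta(\alpha-\alpha')\le32\sum_j(1-b_j)$. In particular, the algorithm succeeds whenever $\prod_jb_j\ge\eta/2$.

Summing out the coordinates from last to first shows that
$$\sum_{y:\,R(y)Q(y)>0}\frac{\sqrt{R(y)Q(y)}}{\prod_jb_j}\le1.$$
So the strings with $\prod_jb_j<\eta/2$ contribute at most $\eta/2$ to $\sum_y\sqrt{R(y)Q(y)}$. The remaining strings contribute at least $\eta/2$. By Cauchy–Schwarz, they have $R$-probability at least $\eta^2/4$. ∎

### 5.2 A Proof of Theorem 6

Put
$$\Delta_0=32\ln(16/\eta),\qquad d_0=\lceil2(\Delta_0+1)+2\log(8/\eta)\rceil,\qquad\gamma_0=\frac{\eta}{8(n+1)^{d_0}}.$$
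We construct lists $\Theta_c\subset\mathbb R^c$ for $c=0,\dots,n$, where $\Theta_0$ contains only the empty vector. Call $\Theta_c$ *good* if it contains some $\alpha'$ with $\Delta(\alpha_{\le c}-\alpha')\le\Delta_0$.

At stage $c$, the *features* are the functions $e_{(\alpha',0)}\chi_S$ on $c$ bits, with $\alpha'\in\Theta_{c-1}$ and $|S|\le d_0$. The list $\Theta_c$ consists of the outputs of $\lceil1024\,\eta^{-3}\ln(n/\delta)\rceil$ independent trials of the following procedure.

1. Fix the last $n-c$ inputs of $\phi$ uniformly at random, obtaining a function $\phi'$ on $c$ bits.
2. Start with $\psi=0$. Using queries, estimate $\langle\phi'-\psi,F\rangle$ to within $\gamma_0/8$ for every feature $F$. If some estimate $\hat a$ has $|\hat a|\ge\gamma_0/2$, add $\hat aF$ to $\psi$ and repeat. Abandon the trial if there are more than $8/\gamma_0^2$ additions.
3. If $\psi\ne0$, apply Lemma 9 to $\psi$.

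Suppose that $\Theta_{c-1}$ is good. The quantity $|\langle\phi',e_{\alpha_{\le c}}\rangle|$ is at most 1 and has expectation at least $\eta$. It is therefore at least $\eta/2$ with probability at least $\eta/2$. Use enough queries that, given $\phi'$, all estimates in Step 2 are accurate with probability at least $1/2$. Assume that both events occur.

If $a$ is the true value estimated by $\hat a$, then an addition lowers $\|\phi'-\psi\|_2^2$ by $|a|^2-|a-\hat a|^2\ge\gamma_0^2/8$. So the trial is not abandoned. At its end $\|\phi'-\psi\|_2\le1$, hence $\|\psi\|_2\le2$, and every feature has $|\langle\phi'-\psi,F\rangle|\le\gamma_0$.

Proposition 3 with $\tau=\eta/8$ gives $|\langle\phi'-\psi,e_{\alpha_{\le c}}\rangle|\le\eta/4$. Consequently,
$$|\langle\psi,e_{\alpha_{\le c}}\rangle|\ge\eta/4\ge(\eta/8)\|\psi\|_2 .$$
By Lemma 9, the output makes $\Theta_c$ good with probability at least $\eta^2/256$.

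Each trial thus succeeds with probability at least $\eta^3/1024$, and the stage fails with probability at most $\delta/n$. We return $\Theta=\Theta_n$. The running time is polynomial in $(n+1)^{d_0}$, $1/\eta$ and $\log(1/\delta)$, as required. ∎

**Remark.** We have counted arithmetic operations. For bit complexity, round each angle produced by Lemma 9, by at most $1/n$, to an angle with rational sine and cosine. This changes only the constant in $\Delta_0$. With rational step sizes and estimates, all values then have length polynomial in the number of operations.

## 6 Tightness of the Exponent

**Proof of Fact 2:** Every function of $x_1,\dots,x_k$ belongs to $\mathcal C_{n,k}$. Choose one uniformly at random. After at most $2^k/8$ examples, at least $7/8$ of its truth table is unseen, so any hypothesis has expected error at least $7/16$. A successful learner has expected error at most $1/4+1/10<7/16$.

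The class also contains the zero function and a conjunction whose acceptance probability lies in $(2\epsilon,4\epsilon]$. No hypothesis is $\epsilon$-close to both. They label a sample of size at most $1/(8\epsilon)$ identically with probability at least $1/2$, so the learner fails on one of them with probability at least $1/4$.

Finally, Blum et al. [4] show that if a class contains $U$ pairwise orthogonal $\pm1$-valued functions, with $U$ sufficiently large, then learning it to error $1/4$ with tolerance at least $U^{-1/3}$ takes $\Omega(U^{1/3})$ statistical queries. The parities of $k$ variables give $U=\binom nk\ge(n/k)^k$. ∎

Together with Theorem 1, this determines the logarithm of the time needed to learn $\mathcal C_{n,k}$, throughout the range of Fact 2: it is $k+\log(1/\epsilon)$ up to a factor of $\mathrm{polylog}(n)$.

## A The Number of Scales of an Affine Form

We prove Lemma 5 by combining three standard tools: anticoncentration, a maximal dissociated set, and Cramer's rule.

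Write $\ell_0(x)=w\cdot x-\theta$. Rescaling changes the number of scales by at most a factor of 2, so we may assume that
$$\Pr[|\ell_0|<1]<\delta\le\Pr[|\ell_0|\le1].$$
Let $V=\{j:|w_j|>1\}$ and $\varsigma^2=\sum_{j\notin V}w_j^2$. The Littlewood–Offord inequality of Erdős [7] bounds $\Pr[|\ell_0|\le1]$ by $O(|V|^{-1/2})$. The Berry–Esseen theorem, applied after fixing the variables in $V$, bounds it by $O(1/\varsigma)$. Thus $|V|=O(\delta^{-2})$ and $\varsigma=O(1/\delta)$. By Chebyshev's inequality, $|\sum_{j\notin V}w_jx_j|=O(\delta^{-3/2})$ except with probability $\delta$.

Call $V'\subseteq V$ *dissociated* if every nontrivial combination of $(w_j)_{j\in V'}$ with coefficients in $\{0,\pm1\}$ has absolute value greater than 1. Take a maximal such $V'$. For each setting of the other variables, at most one setting of those in $V'$ gives $|\ell_0|\le1$. Hence $|V'|\le\log(1/\delta)$. By maximality, every $w_j$ with $j\in V$ is within 1 of a $\{0,\pm1\}$-combination of the weights in $V'$.

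Let $r=|V'|+1$, and let $v\in\mathbb R^r$ consist of those weights and $\theta$. We have shown that, for some integer $U=O(\delta^{-2})$ and except with probability $2\delta$,
$$|\ell_0(x)|\ge1\quad\text{and}\quad|\ell_0(x)-v\cdot u|\le U\ \text{ for some }u\in\mathbb Z^r\cap[-U,U]^r.$$
The values with $1\le|\ell_0|\le2U$ occupy $O(\log U)$ scales. Any larger value is within a factor 2 of the corresponding $|v\cdot u|$. It remains to count the scales of the nonzero numbers $v\cdot u$.

List the nonzero vectors of $\mathbb Z^r\cap[-U,U]^r$ in nondecreasing order of $|v\cdot u|$. Mark each vector that is not in the span of its predecessors; at most $r$ are marked. Given $u$, let $u^*$ be the last marked vector up to and including $u$. By Cramer's rule, $u$ is a combination of the marked vectors up to $u^*$, with coefficients of absolute value at most $r!\,U^r$. Therefore
$$|v\cdot u^*|\le|v\cdot u|\le r\cdot r!\,U^r\,|v\cdot u^*|.$$
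Each marked vector accounts for $O(r\log(rU))$ scales. The total is $O(r^2\log(rU))=O(\log^3(1/\delta))$. ∎
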